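\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{them}{Theorem}
\newtheorem{props}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\begin{document}

\begin{center}
{\bf\Large On the optimal resolution of uncertainty under recursive utility
with the CES aggregator and the entropic certainty equivalent}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
We consider an agent whose recursive utility combines the \emph{CES} aggregator with the
risk-averse entropic certainty equivalent. She receives deterministic per-period utilities
while waiting for a bounded positive random prize, which must be disclosed by a fixed date.
Information does not affect her payoffs. In general she prefers neither early nor late
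disclosure, and we ask which filtration she likes best. For every number of periods and every
distribution of the prize, we prove that it is optimal to reveal the prize once it exceeds a
falling threshold, with randomisation at atoms. The mirror-image rule is the worst possible.
The thresholds are characterised by finitely many inequalities, and for an atomless prize all
optimal filtrations give the same utility process. When the per-period utility is constant,
news about a loss comes only at the first or the last date, whereas for a gain it can be
strictly optimal to use every date. The threshold results hold for all smooth Kreps--Porteus
recursions satisfying a single-crossing condition.

\section{Introduction}

An agent with recursive preferences cares about the date at which she learns the outcome of a
lottery, even if she cannot act on what she learns. This has been known since the work of Kreps
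and Porteus \cite{kp}, who showed that convexity of the suitably normalised aggregator means a
preference for early resolution, and concavity a preference for late resolution. Extensions
and quantitative studies can be found in \cite{efs,gkp,stanca,strz}. In the most popular
specifications the attitude is the same at all utility levels. An agent of Epstein and Zin
\cite{ez} who is not indifferent wants to learn either everything at once or nothing until the
end. An agent of Hansen and Sargent \cite{hs} always prefers the former.

This paper is about the recursive utility built from
\begin{equation}\label{WM}
W(x,y)=\left[(1-\beta)x^p+\beta y^p\right]^{1/p}
\quad\mbox{and}\quad
M(V|\F)=\frac1r\ln\E\left[e^{rV}\,\middle|\,\F\right],
\end{equation}
where $0<\beta<1$, $0\ne p<1$ and $r<0$. Weil \cite{weil} used it to study precautionary
savings. Ja\'skiewicz and Nowak \cite{jn} recently proved that, for per-period utilities bounded
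above and away from zero, its Bellman and Koopmans equations have unique solutions; see
\cite{mm} for earlier results on uniqueness. In their model the flow of information is given.

The aggregator in (\ref{WM}) commutes with scaling, while the certainty equivalent commutes with
translation. As a result, the attitude to information depends on the utility level. Near a
constant stream $u$, the agent prefers early resolution if her relative risk aversion $-ru$
exceeds $1-p$, and late resolution if it is smaller. The criterion of Kreps and Porteus
therefore leaves a basic question open: \emph{if this agent could choose how to learn the
outcome of a lottery, what would she choose?}

We answer it for a prize $X$ that has to be disclosed by date $N$, when the utilities received
before that date are deterministic. The agent may choose any filtration. Our results are the
following.
\begin{itemize}
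\item It is optimal to receive good news first. There are cutoffs $c_1\ge\dots\ge c_{N-1}$ such
that at date $t$ the agent knows $X$ if $X>c_t$, and has heard nothing if $X<c_t$. Receiving bad
news first, with suitable cutoffs, is the worst policy. The optimal rule is characterised by
finitely many explicit inequalities (Theorem \ref{main}).
\item Every optimal filtration produces the same utility process, except possibly on atoms of
$X$ located at the cutoffs (Theorem \ref{uniq}).
\item Suppose that the per-period utility is a constant $u$. If $X\le u$, the optimal rule is
silent at all dates other than $1$ and $N$. If $X\ge u$ has connected support, the dates it
uses are consecutive, and there are examples in which it uses all of them
(Theorem \ref{shape}).
\end{itemize}

The closest earlier result comes from Bayesian persuasion \cite{kg}. For $N=2$ there is only one
signal to choose, and its payoff is a concave-convex function of a posterior mean. It is then
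known that an optimal signal pools the low states and reveals the high ones; see Kolotilin
\cite{kol} and Kolotilin, Mylovanov and Zapechelnyuk \cite{kmz}. Theorem \ref{main} extends this
censorship theorem to any number of nested certainty equivalents. The static result cannot
simply be iterated, because for $N\ge3$ the continuation value of a posterior is in general no
longer a function of one moment. From \cite{kol} and from Dworczak and Martini \cite{dm} we
borrow the idea of certifying optimality by a convex majorant. Our main task is to build an
increasing chain of $N$ such functions, each convex in a different scale.

Preferences over gradual information have also been studied for other utilities; see
Dillenberger \cite{dil}, Ely et al.\ \cite{efk}, Gul et al.\ \cite{gnp} and Duraj and He
\cite{dh}. In the news-utility model of \cite{dh}, conclusive good news combined with gradual bad
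news is worse than one-shot resolution. That is the pattern we find to be optimal. Masatlioglu
et al.\ \cite{mor} report experimental evidence of a preference for signals that are more
conclusive about the good outcome. We are not aware of an earlier solution of the multi-period
problem for a Kreps--Porteus agent whose attitude to timing changes sign.

Section \ref{prel} contains two elementary lemmas, and Section \ref{model} describes the model.
The results are stated in Section \ref{results} and applied to other utilities in
Section \ref{other}. Section \ref{concl} discusses the assumptions. The proofs of the main
results are collected in the Appendix (Section \ref{app}).

\section{Preliminaries}\label{prel}

For a twice continuously differentiable function $f$ on an interval, with $f'>0$, we write
$A_f=-f''/f'$ for its Arrow--Pratt coefficient \cite{pratt}. It is unchanged by positive affine
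transformations of $f$. If $g$ is another such function, then $(f\circ g^{-1})''$ at $g(x)$ has
the sign of $A_g(x)-A_f(x)$. We say that $(f,g)$ is a \emph{single-crossing pair} if
\[
A_f(x)\le A_g(x)\quad\Longrightarrow\quad A_f(y)<A_g(y)\ \mbox{ for all } y>x.
\]
The functions are \emph{tangent} at $m$ if $f(m)=g(m)$ and $f'(m)=g'(m)$.

\begin{lema}\label{tan}
Let $(f,g)$ be a single-crossing pair, tangent at $m$.\\
(a) If $x>m$ and $f(x)\ge g(x)$, then $A_f(x)<A_g(x)$, and $f(y)>g(y)$ for all $y>x$.\\
(b) If $A_f(m)\le A_g(m)$, then $f(y)>g(y)$ for all $y>m$.\\
(c) If $x>m$ and $f(x)\le g(x)$, then $A_f(y)>A_g(y)$ for all $y\le m$, and $f(y)<g(y)$ for all
$y<x$, $y\ne m$.
\end{lema}

\noindent{\bf Proof }
The derivative of $f-g$ has the sign of
$L(y):=\ln(f'(y)/g'(y))=\int_m^y(A_g-A_f)$. This gives (b). In (a), the mean value theorem
yields $x_1\in(m,x)$ with $L(x_1)\ge0$, and then $x_2\in(m,x_1)$ with $A_f(x_2)\le A_g(x_2)$.
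So $A_f<A_g$ to the right of $x_2$, and $L>0$ to the right of $x_1$, which proves (a). In (c),
part (b) shows that $A_f(m)>A_g(m)$, and by single crossing $A_f>A_g$ to the left of $m$.
Hence $L>0$ and $f<g$ to the left of $m$. On $(m,x)$ we have $f<g$ by (a). $\Box$

\begin{lema}\label{conv}
Let $g$ be continuous on a compact interval $J$.\\
(a) Suppose that for each interior point $z$ there is an affine function that equals $g$ at $z$
and does not exceed $g$ near $z$. Then $g$ is convex.\\
(b) If $g$ is convex, $Z$ takes values in $J$ and $\E g(Z)=g(\E Z)$, then $g$ is affine on the
convex hull of the support of $Z$.
\end{lema}

\noindent{\bf Proof }
If $g$ is not convex, then the difference between $g$ and one of its chords has a positive
maximum between the ends of the chord. At the leftmost maximiser, the local affine minorant of
this difference must be constant. The difference is then constant near that point, a
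contradiction. Part (b) is the equality case of Jensen's inequality. $\Box$

\section{The model and information policies}\label{model}

The model consists of the following objects.
\begin{itemize}
\item[(i)] $N\ge2$ is the \emph{deadline}, and the dates are $0,1,\dots,N$.
\item[(ii)] $u_0,\dots,u_{N-1}$ are positive numbers, the \emph{per-period utilities}.
\item[(iii)] $\mu$ is the law of the \emph{prize} $X$, which is the lifetime utility from date
$N$ on. Its support is a compact subset of $(0,\infty)$ with least point $x_-$ and greatest
point $x_+>x_-$. We put $I=[x_-,x_+]$ and $\alpha=\mu(\{x_-\})$.
\item[(iv)] $W$ and $M$ are given by (\ref{WM}), and $\rho:=-r>0$.
\end{itemize}
For instance, $X$ may be the optimal value $v^*(s_N)$ of a decision process from \cite{jn} that
starts at date $N$ in a random state $s_N$.

An \emph{information policy} is a probability space with a random variable $X$ of law $\mu$ and
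a filtration $\F_0\subset\dots\subset\F_N$, such that $\F_0$ is trivial and $X$ is
$\F_N$-measurable. Noisy signals are thus allowed. Relations between random variables or events
are understood to hold almost surely. The recursive utility is given by
\[
V_N=X,\qquad V_t=W\big(u_t,M(V_{t+1}|\F_t)\big),\quad 0\le t<N .
\]
A policy is \emph{optimal} if it maximises $V_0$ over all information policies.

\begin{rk}\rm
This is a dynamic programming problem whose state is the date together with the current belief
$\nu$ about $X$. An action is a distribution $\Gamma$ of next beliefs with barycentre $\nu$, and
the Bellman equation reads
\[
v_t(\nu)=\sup_\Gamma W\Big(u_t,\frac1r\ln\int e^{rv_{t+1}(\nu')}\,\Gamma(d\nu')\Big),
\]
with full disclosure imposed in the last step. The state space is infinite-dimensional, and we
shall work directly with filtrations.
\end{rk}

It is convenient to measure utility in units of the prize. Let $w_N(x)=x$ and
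$w_t(x)=W(u_t,w_{t+1}(x))$, so that $w_t(x)$ is the utility at date $t$ of a sure prize $x$. Put
\begin{equation}\label{phi}
\varphi_t(x):=-e^{rw_t(x)},\qquad 1\le t\le N.
\end{equation}
By backward induction, $V_t=w_t(Y_t)$, where the $I$-valued process $(Y_t)$ is defined by
\begin{equation}\label{Y}
Y_N=X,\qquad \varphi_t(Y_{t-1})=\E[\varphi_t(Y_t)\,|\,\F_{t-1}],\quad 1\le t\le N.
\end{equation}
The problem is to maximise $Y_0$. We write $A_t=A_{\varphi_t}$ and study (\ref{Y}) for arbitrary
functions $\varphi_1,\dots,\varphi_N$ with the following properties.
\begin{itemize}
\item[(A1)] Each $\varphi_t$ is twice continuously differentiable on $I$, and $\varphi_t'>0$.
\item[(A2)] For all $s<t$, the pair $(\varphi_s,\varphi_t)$ is single-crossing on $I$.
\end{itemize}
In this general setting $I$ may be any compact interval. Condition (A2) says that if the earlier
of two dates is the less risk-averse one at some prize, then it remains so at all higher prizes.

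\begin{props}\label{ces}
For all $\beta\in(0,1)$, $0\ne p<1$, $r<0$ and all positive $u_t$, the functions (\ref{phi})
satisfy (A1) and (A2) on $(0,\infty)$.
\end{props}

The proof is in Appendix A.

\section{Optimal information policies}\label{results}

\subsection{Existence and characterisation}

Let $Q(z)=\inf\{x:\mu((-\infty,x])\ge z\}$, $z\in(0,1)$, be the quantile function of $\mu$.
Thus $Q(z)=x_-$ for $z\le\alpha$ and $Q(z)>x_-$ for $z>\alpha$. Let $\xi$ be uniform on $(0,1)$
and let $X=Q(\xi)$.

\begin{defn}
The descending policy with thresholds $1=q_0\ge q_1\ge\dots\ge q_N=\alpha$ is the filtration
$\F_t=\sigma(\max\{\xi,q_t\})$. An ascending policy is a descending policy for $-X$.
\end{defn}

Under a descending policy, the prize is announced at the first date $t$ with $\xi>q_t$. If no
announcement is ever made, the agent infers that $X=x_-$. We have $Y_t=X$ on $\{\xi>q_t\}$,
while on $\{\xi\le q_t\}$ the variable $Y_t$ equals a constant $m_t$, the \emph{value of
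silence}. These constants are determined by $m_t=x_-$ when $q_t=\alpha$, and by
\begin{equation}\label{m}
q_{t-1}\varphi_t(m_{t-1})=\int_{q_t}^{q_{t-1}}\varphi_t(Q(z))\,dz+q_t\varphi_t(m_t),
\qquad 1\le t\le N.
\end{equation}
In particular, $Y_0=m_0$.

A date $t\in\{1,\dots,N\}$ is \emph{active} if $q_t<q_{t-1}$. The prizes announced at an active
date range from $a_t:=Q(q_t+)$ to $b_t:=Q(q_{t-1}-)$. Two dates $1\le s<t\le N$ are
\emph{neighbours} if no active date lies strictly between them. For $m<x$ put
\[
D_t(m,x):=\frac{\varphi_t(x)-\varphi_t(m)}{\varphi_t'(m)},\qquad
R_t(m,x):=\frac{2\,[x-m-D_t(m,x)]}{(x-m)^2},
\]
and let $R_t(m,m):=A_t(m)$, which is the limit of $R_t(m,x)$ as $x\downarrow m$. The number
$R_t(m,x)$ measures the aversion at date $t$ to a small chance of jumping from $m$ to $x$. Since
$D_t(m,x)=\int_m^x\exp(-\int_m^yA_t)\,dy$,
\begin{equation}\label{AR}
A_s\le A_t\ \mbox{ on } I\quad\Longrightarrow\quad R_s\le R_t .
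\end{equation}

\begin{them}\label{main}
Assume (A1)--(A2).\\
(a) Some descending policy is optimal among all information policies.\\
(b) A descending policy is optimal if and only if, for all neighbours $s<t$,
\begin{align}
R_t(m_s,b_t)&\le R_s(m_s,b_t)\quad\mbox{whenever $t$ is active},\tag{T1}\\
R_s(m_s,a_s)&\le R_t(m_s,a_s)\quad\mbox{whenever $s$ is active}.\tag{T2}
\end{align}
(c) Some ascending policy minimises $Y_0$ among all information policies.
\end{them}

The proof is in Appendices B and C. By Proposition \ref{ces}, the theorem applies to the model
(i)--(iv) with no further restriction. If the support of $\mu$ is an interval and $s<t$ are
consecutive active dates, then $a_s=b_t=:c$. In that model (T1) and (T2) then give the following
equation between the cutoff $c$ and the value of silence $m=m_s$:
\[
\frac{1-e^{r(w_s(c)-w_s(m))}}{w_s'(m)}=\frac{1-e^{r(w_t(c)-w_t(m))}}{w_t'(m)} .
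\]
Applying part (b) to the policies whose only active date is $N$ or $1$, we obtain exact
conditions for the two classical cases.

\begin{cor}\label{extreme}
Assume (A1)--(A2).\\
(a) Receiving no information before date $N$ is optimal if and only if
$R_N(m,x_+)\le R_t(m,x_+)$ for all $t$, where $m=\varphi_N^{-1}(\E\varphi_N(X))$.\\
(b) Learning $X$ at date $1$ is optimal if and only if $R_1(x_-,a)\le R_t(x_-,a)$ for all $t$,
where $a=Q(\alpha+)$.
\end{cor}

\subsection{Uniqueness}

An optimal filtration cannot be literally unique, since irrelevant signals can be added to it.
The next result, proved in Appendix D, shows that its utility process is essentially unique.

\begin{them}\label{uniq}
Assume (A1)--(A2). There is exactly one optimal descending policy; let $(m_t)$ be its values of
silence. There are numbers $x_+=c_0\ge c_1\ge\dots\ge c_N=x_-$ with the following property.
For every optimal information policy and every $t$, the event $S_t:=\{Y_t=m_t\}\in\F_t$
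satisfies
\[
\{X<c_t\}\subset S_t\subset\{X\le c_t\},\qquad\mbox{and}\qquad Y_t=X\ \mbox{ outside } S_t .
\]
In particular, if $\mu$ is atomless, then under every optimal policy
$Y_t=X1_{\{X>c_t\}}+m_t1_{\{X\le c_t\}}$.
\end{them}

\subsection{Gains and losses}

We return to the model (i)--(iv) and let $u_t=u$ for all $t$. The prize is a \emph{gain} if
$x_-\ge u$, and a \emph{loss} if $x_+\le u$. The two cases lead to different calendars of news.

\begin{them}\label{shape}
Let $u_t=u$ for all $t$. The optimal descending policy has the following properties.\\
(a) For a gain with $\rho u\ge1-p$, only date $1$ is active.\\
(b) For a loss with $\rho u\le1-p$, only date $N$ is active.\\
(c) For any loss, no date other than $1$ and $N$ is active.\\
(d) For a gain whose support is an interval, the active dates are consecutive integers.\\
(e) Let $\rho u<1-p$. Suppose that $p\in(0,1)$, or that $p<0$ and $\beta$ is close enough to one
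(depending on $N,u,p,r$). Then there is a gain, with a density and with support an interval,
for which all the dates $1,\dots,N$ are active.
\end{them}

The proof is in Appendix E. In case (e), Theorem \ref{uniq} shows that every policy with
$\F_t=\F_{t-1}$ for some $t$ is strictly suboptimal. Thus the agent can strictly prefer
resolution in $N$ stages to resolution in fewer stages, however large $N$ is.

\section{Applications to other recursive utilities}\label{other}

Replace $M$ by the certainty equivalent $U^{-1}(\E[U(\cdot)|\F])$, and $W$ by a smooth aggregator
with positive derivative in its second argument. Then (\ref{Y}) holds with
$\varphi_t=U\circ w_t$, and Theorems \ref{main} and \ref{uniq} apply whenever (A1)--(A2) hold.
\medskip

{\it Epstein--Zin utility.} Let $W$ be as in (\ref{WM}) and $U(v)=v^d/d$, $d\ne0$. The
computation in Appendix A, with this $U$, shows that for $s<t$ the difference $A_t-A_s$ has the
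sign of $p-d$ everywhere. If $d\ne p$, condition (A2) holds trivially. Corollary \ref{extreme}
and (\ref{AR}) return the familiar answer: immediate disclosure for $d<p$, and no early
disclosure for $d>p$.
\medskip

{\it The additive aggregator.} Let $W(x,y)=(1-\beta)x+\beta y$ and $u_t=u$. Let $U$ be three
times continuously differentiable with $U'>0>U''$, and let $T=-U'/U''$ be its risk tolerance.
Then $1/A_t=\beta^{t-N}\,T\circ w_t$, and therefore
\[
(1/A_s-1/A_t)'=T'\circ w_s-T'\circ w_t .
\]
For $s<t$ we have $w_s<w_t$ on $I$ if $x_->u$, and $w_s>w_t$ on $I$ if $x_+<u$. Hence (A2)
holds, and good news should come first, if $x_->u$ and $T$ is strictly concave, or if $x_+<u$
and $T$ is strictly convex.

\section{Concluding remarks}\label{concl}

Some condition like (A2) is needed. For $N=2$, it follows from \cite{kmz} that descending
policies are optimal for all laws of the prize only if $\varphi_1\circ\varphi_2^{-1}$ is first
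concave and then convex. This is (A2) with ties allowed. For larger $N$ our proof uses (A2) for
all pairs of dates, because an optimal policy may skip dates. The \emph{CES} form is well suited
to this, since a composition of \emph{CES} maps is again of the same form.

We have assumed that the per-period utilities before the deadline are deterministic, and that
the agent takes no actions other than choosing signals. Both assumptions are used in the
reduction to (\ref{Y}). We make no claim about models with intermediate shocks, or with savings
decisions that respond to the news.

\section{Appendix}\label{app}

Appendix A verifies single crossing. Appendix B shows that a best descending policy exists and
satisfies (T1)--(T2). Appendix C shows that these inequalities imply optimality among all
policies. Appendix D examines the case of equality, and Appendix E treats gains and losses.

\subsection{Appendix A}

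\noindent{\bf Proof of Proposition \ref{ces} }
Condition (A1) is clear. Fix $s<t$. Then $w_s=h\circ w_t$, where
\[
h(w)=(\kappa+\gamma w^p)^{1/p},\qquad \gamma=\beta^{t-s}\in(0,1),\qquad
\kappa=(1-\beta)\sum_{j=s}^{t-1}\beta^{j-s}u_j^p>0 .
\]
Writing $v=h(w)$, we have
\[
h'(w)=\gamma\,(v/w)^{1-p},\qquad \frac{h''(w)}{h'(w)}=-\frac{(1-p)\kappa}{wv^p}<0 .
\]
Hence, with $w=w_t(x)$,
\begin{equation}\label{sign}
A_t(x)-A_s(x)=w_t'(x)\Big[\rho\,(1-h'(w))+\frac{h''(w)}{h'(w)}\Big]
=\frac{w_t'(x)}{wv^p}\,\big[\rho K(w)-(1-p)\kappa\big],
\end{equation}
where
\begin{equation}\label{K}
K(w):=wv^p(1-h'(w))=\kappa w+\gamma w^p(w-v).
\end{equation}
As $(1-p)\kappa>0$, it suffices to show that $K'(w)>0$ whenever $K(w)>0$, that is, whenever
$h'(w)<1$.

For $p\in(0,1)$, the factors $wv^p$ and $1-h'(w)$ are then both positive and have positive
derivatives. For $p<0$, put $z=v/w$. Differentiating $K(w)=wv^p-\gamma w^pv$ gives
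\[
K'(w)=w^p\big[z^p-\gamma p(z-1)-\gamma h'(w)\big]>w^p\big[z^p-\gamma(1+p(z-1))\big].
\]
By convexity, $1+p(z-1)\le z^p$. Thus $K'(w)>(1-\gamma)w^pz^p>0$. $\Box$

\subsection{Appendix B}

In Appendices B--D we assume (A1)--(A2).

\begin{lema}\label{basic}
Every descending policy has the following properties.\\
(a) If $t$ is inactive, then $m_{t-1}=m_t$. If $s<t$ are both active, then $b_t\le a_s$.\\
(b) If $t$ is active, then $m_t<m_{t-1}<b_t$ and $m_t\le a_t\le b_t$. Moreover, $m_t=a_t$ is
possible only if $q_t=\alpha$ and $a_t=x_-$.
\end{lema}

\noindent{\bf Proof }
Part (a) follows from (\ref{m}) and the monotonicity of $Q$. We prove (b) by backward induction
over the active dates. If $t$ is the last one, then $q_t=\alpha$ and $m_t=x_-$. Otherwise, if
$k$ is the next one, then $m_t=m_{k-1}<b_k\le a_t$. In both cases $m_t<Q\le b_t$ on
$(q_t,q_{t-1})$, so (\ref{m}) gives $m_t<m_{t-1}\le b_t$. The last inequality is strict, because
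either $q_t>0$, or $q_t=0$ and $Q(0+)=x_-<b_t$. $\Box$\\

In particular, $m_t>x_-$ if and only if some date after $t$ is active.

With a descending policy $q=(q_t)$ we associate functions $\ell_1,\dots,\ell_N$ on $I$. Let
$\ell_1=\varphi_1$, and let $\ell_{t+1}$ be the positive affine transformation of
$\varphi_{t+1}$ that is tangent to $\ell_t$ at $m_t$. If $s<t$ are neighbours, then
$m_s=\dots=m_{t-1}$. So $(\ell_s,\ell_t)$ is a single-crossing pair, tangent at $m_s$, and for
$x>m_s$
\begin{equation}\label{lR}
\ell_s(x)-\ell_t(x)=\tfrac12\,\ell_s'(m_s)(x-m_s)^2\,\big[R_t(m_s,x)-R_s(m_s,x)\big].
\end{equation}

\begin{lema}\label{var}
Fix a descending policy $q$. Then
\begin{equation}\label{value}
\varphi_1(m_0)=\sum_{t=1}^N\int_{q_t}^{q_{t-1}}\ell_t(Q(z))\,dz+\alpha\,\ell_N(x_-).
\end{equation}
If $\tilde q$ is another descending policy, with values of silence $\tilde m_t$, then as
$\varepsilon:=\max_t|\tilde q_t-q_t|\to0$,
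\begin{equation}\label{first}
\varphi_1(\tilde m_0)-\varphi_1(m_0)
=\sum_{t=1}^{N-1}\int_{q_t}^{\tilde q_t}(\ell_{t+1}-\ell_t)(Q(z))\,dz+o(\varepsilon).
\end{equation}
\end{lema}

\noindent{\bf Proof }
Equation (\ref{m}) for $\tilde q$ remains true when $\varphi_t$ is replaced by $\ell_t$. Summing
over $t$, we get
\begin{equation}\label{sum}
\varphi_1(\tilde m_0)=\sum_{t=1}^N\int_{\tilde q_t}^{\tilde q_{t-1}}\ell_t(Q(z))\,dz
+\alpha\,\ell_N(x_-)+\sum_{t=1}^{N-1}\tilde q_t\,(\ell_t-\ell_{t+1})(\tilde m_t).
\end{equation}
By tangency, the terms of the last sum are $O(\tilde q_t|\tilde m_t-m_t|^2)$. Taking
$\tilde q=q$ gives (\ref{value}). To obtain (\ref{first}), we show that these terms are
$o(\varepsilon)$. Subtracting the equations (\ref{m}) for $\tilde q$ and $q$ yields
\[
\tilde q_{t-1}[\varphi_t(\tilde m_{t-1})-\varphi_t(m_{t-1})]
=\tilde q_t[\varphi_t(\tilde m_t)-\varphi_t(m_t)]+O(\varepsilon).
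\]
Each $\varphi_t$ is bi-Lipschitz and $\tilde m_N=m_N$. So, by backward induction,
$\tilde q_t|\tilde m_t-m_t|=O(\varepsilon)$. If $q_t>0$, this implies $\tilde m_t\to m_t$. If
$q_t=0$, then $x_-\le\tilde m_t\le Q(\varepsilon)\to x_-=m_t$. In both cases
$\tilde q_t|\tilde m_t-m_t|^2=o(\varepsilon)$. $\Box$

\begin{lema}\label{nec}
The value $m_0$ attains its maximum over descending policies, and every maximiser satisfies
(T1)--(T2).
\end{lema}

\noindent{\bf Proof }
By (\ref{first}), $m_0$ is continuous on the compact set of threshold vectors. Let $q$ be a
maximiser, and let $s<t$ be neighbours, so that $q_s=\dots=q_{t-1}$.

If $t$ is active, we may lower $q_s,\dots,q_{t-1}$ by a small $\varepsilon$. By (\ref{first}),
$\varphi_1(m_0)$ changes by $\varepsilon(\ell_s-\ell_t)(b_t)+o(\varepsilon)$. Hence
$\ell_s(b_t)\le\ell_t(b_t)$. Since $b_t>m_{t-1}=m_s$, this is (T1), by (\ref{lR}).

If $s$ is active, we may raise the same thresholds by $\varepsilon$. This gives
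$\ell_t(a_s)\le\ell_s(a_s)$, which is (T2) when $a_s>m_s$.

There remains the case $a_s=m_s$. Then $q_s=\alpha$, $Q(\alpha+)=x_-$, and (T2) reads
$A_s(x_-)\le A_t(x_-)$. Suppose it fails. For small $\varepsilon$ we have $A_s>A_t$ on
$[x_-,Q(\alpha+\varepsilon)]$, and $X$ is not constant on the event
$C=\{\xi\le\alpha+\varepsilon\}$. Raise $q_s,\dots,q_{t-1}$ to $\alpha+\varepsilon$. By the
strict Jensen inequality,
\[
\tilde m_s=\varphi_t^{-1}\big(\E[\varphi_t(X)|C]\big)>\varphi_s^{-1}\big(\E[\varphi_s(X)|C]\big).
\]
Then (\ref{m}) gives $\tilde m_{s-1}>m_{s-1}$. As $q_0,\dots,q_{s-1}$ are positive and
unchanged, $\tilde m_0>m_0$, a contradiction. $\Box$

\subsection{Appendix C}

Fix a descending policy that satisfies (T1)--(T2), and put $H_t:=\max\{\ell_1,\dots,\ell_t\}$.

\begin{lema}\label{order}
Let $k$ be an active date.\\
(a) If $j<k$, then $\ell_j\le\ell_k$ on $[x_-,b_k]$. If $j$ and $k$ are also neighbours, then
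$\ell_j<\ell_k$ on $[x_-,m_j)$ and $A_j>A_k$ on $[x_-,m_j]$.\\
(b) If $j>k$, then $\ell_j\le\ell_k$ on $[a_k,x_+]$.
\end{lema}

\noindent{\bf Proof }
For neighbours, use (\ref{lR}). Part (a) then follows from (T1) and Lemma \ref{tan}(c), and part
(b) from (T2) and Lemma \ref{tan}(a),(b). For other pairs, chain these inequalities through the
active dates $i$ between $j$ and $k$. This is possible because $b_i\ge b_k$ for $i<k$, and
$a_i\le a_k$ for $i>k$. $\Box$

\begin{lema}\label{key}
Let $2\le t\le N$ and $x\in(m_{t-1},x_+]$, and suppose that $H_{t-1}(x)\ge\ell_t(x)$. Then there
is $j<t$ with $\ell_j(x)=H_t(x)$ and $A_j(x)<A_t(x)$.
\end{lema}

\noindent{\bf Proof }
Let $j$ be the largest index below $t$ with $\ell_j(x)=H_{t-1}(x)=H_t(x)$. If $j$ and $t$ are
neighbours, then $m_j=m_{t-1}<x$, and Lemma \ref{tan}(a) applies.

Otherwise, let $k_1<\dots<k_n$ be the active dates strictly between $j$ and $t$. By the choice
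of $j$ we have $\ell_j(x)>\ell_{k_1}(x)$, so Lemma \ref{order}(a) gives $x>b_{k_1}$. It follows
that $x>m_{k_1-1}=m_j$, and that $x>a_{k_i}\ge m_{k_i}$ for every $i$. By Lemma \ref{order}(b),
\[
\ell_j(x)>\ell_{k_1}(x)\ge\dots\ge\ell_{k_n}(x)\ge\ell_t(x).
\]
Successive indices in this chain are neighbours. Lemma \ref{tan}(a), applied to each pair,
yields $A_j(x)<A_{k_1}(x)<\dots<A_{k_n}(x)<A_t(x)$. $\Box$\\

We now construct the chain of convex functions. Let $n(t)$ be the first active date not earlier
than $t$; it exists exactly when $m_{t-1}>x_-$. For $1\le t\le N$ define
\[
G_t(x):=\begin{cases}
\ell_{n(t)}(x),& x_-\le x<m_{t-1},\\
H_t(x),& m_{t-1}\le x\le x_+ .
\end{cases}
\]

\begin{lema}\label{cert}
(a) $G_t$ is continuous, $G_t\ge H_t$, and $G_t(m_{t-1})=\ell_t(m_{t-1})$. If $t$ is active or
$t=N$, then $G_t=H_t$.\\
(b) $G_1\le G_2\le\dots\le G_N$.\\
(c) $g_t:=G_t\circ\varphi_t^{-1}$ is convex. If $t$ is inactive, $g_t$ is strictly convex on
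$\varphi_t([x_-,m_t])$.\\
(d) $\int G_N\,d\mu=\varphi_1(m_0)$.
\end{lema}

\noindent{\bf Proof }
(a) Suppose that $k=n(t)$ exists. Then $m_{t-1}=m_{k-1}<b_k$, so $\ell_t\le H_t\le\ell_k$ on
$[x_-,m_{t-1}]$ by Lemma \ref{order}(a). Both inequalities are equalities at $m_{t-1}$, and on
the whole interval if $k=t$.

If $n(t)$ does not exist, then $m_{t-1}=x_-$ and $G_t=H_t$. Let $k<t$ be the last active date.
By Lemma \ref{order}(a) and tangency at $x_-$,
\begin{equation}\label{bottom}
H_k(x_-)=\ell_k(x_-)=\ell_{k+1}(x_-)=\dots=\ell_N(x_-).
\end{equation}
All the claims in (a) follow.

(b) If $t<N$ is active, then $G_t=H_t\le H_{t+1}\le G_{t+1}$. If it is inactive, then
$m_t=m_{t-1}$. In that case $G_t$ and $G_{t+1}$ coincide below $m_t$, and elsewhere they are
$H_t\le H_{t+1}$.

(c) If $t$ is inactive and $m_t>x_-$, then $t$ and $n(t)$ are neighbours. By Lemma
\ref{order}(a), $A_{n(t)}<A_t$ on $[x_-,m_t]$, which proves the second claim.

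For the first claim, let $x$ be an interior point of $I$. There is an index $j$ such that
$\ell_j\le G_t$ near $x$, with equality at $x$, and such that either $j=t$ or $A_j(x)<A_t(x)$.
Indeed, for $x<m_{t-1}$ take $j=n(t)$. For $x=m_{t-1}$ take $j=t$, using (a). For $x>m_{t-1}$
take $j=t$ if $\ell_t(x)=H_t(x)$, and otherwise use Lemma \ref{key}. In every case
$\ell_j\circ\varphi_t^{-1}$ is convex near $\varphi_t(x)$, so its tangent line is a local
minorant of $g_t$. Now apply Lemma \ref{conv}(a).

(d) By Lemma \ref{order}, $G_N=H_N=\ell_k$ on $[a_k,b_k]$ for every active $k$. Also
$H_N(x_-)=\ell_N(x_-)$, by Lemma \ref{order}(a) if $N$ is active and by (\ref{bottom})
otherwise. So $\int G_N\,d\mu$ is the right-hand side of (\ref{value}). $\Box$\\

\noindent{\bf Proof of Theorem \ref{main} }
Take a descending policy satisfying (T1)--(T2), with its functions $G_t$. Let $(Y_t)$ be the
process (\ref{Y}) of an arbitrary information policy. By Lemma \ref{cert}(c) and Jensen's
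inequality,
\begin{equation}\label{jensen}
G_t(Y_{t-1})=g_t\big(\E[\varphi_t(Y_t)|\F_{t-1}]\big)\le\E[G_t(Y_t)|\F_{t-1}].
\end{equation}
Together with the other parts of Lemma \ref{cert}, this gives
\begin{equation}\label{chain}
\varphi_1(Y_0)\le G_1(Y_0)\le\E G_1(Y_1)\le\E G_2(Y_1)\le\E G_2(Y_2)\le\dots
\le\E G_N(X)=\varphi_1(m_0).
\end{equation}
Thus (T1)--(T2) imply optimality among all policies. With Lemma \ref{nec}, this proves (a)
and (b).

For (c), put $\hat\varphi_t(x)=-\varphi_t(-x)$ on $-I$. Its Arrow--Pratt coefficient is
$-A_t(-x)$. The contrapositive of (A2) says that $A_s(y)\ge A_t(y)$ implies $A_s(x)>A_t(x)$ for
$x<y$, and this is (A2) for the functions $\hat\varphi_t$. The process (\ref{Y}) for these
functions and the prize $-X$ is $(-Y_t)$. Hence (c) follows from (a). $\Box$

\subsection{Appendix D}

\noindent{\bf Proof of Theorem \ref{uniq} }
Fix an optimal descending policy $q$, with the notation of Appendix C, and consider any optimal
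information policy. Then $Y_0=m_0$, and equality holds throughout (\ref{chain}). So equality
holds in (\ref{jensen}), and
\begin{equation}\label{eq}
G_t(Y_t)=G_{t+1}(Y_t),\qquad 1\le t<N.
\end{equation}
By Lemma \ref{conv}(b), $g_t$ is affine on the convex hull $J_t$ of the conditional support of
$\varphi_t(Y_t)$ given $\F_{t-1}$. The point $\varphi_t(Y_{t-1})$ belongs to $J_t$, and it is an
interior point unless $J_t$ is a singleton.

\emph{Step 1: $Y_t\ge m_t$.} We use induction on $t$, and may assume $m_t>x_-$. If $t$ is active,
Lemma \ref{order}(a) gives $G_t=\ell_t<\ell_{n(t+1)}=G_{t+1}$ on $[x_-,m_t)$, and (\ref{eq})
applies. If $t$ is inactive, then $J_t$ contains $\varphi_t(Y_{t-1})\ge\varphi_t(m_t)$. By the
strict convexity in Lemma \ref{cert}(c), it contains no point below $\varphi_t(m_t)$.

\emph{Step 2: on $\{Y_t>m_t\}$ we have $Y_t=Y_{t+1}=\dots=Y_N=X$.} Let $1\le t<N$. Above $m_t$
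we have $G_t=H_t$ and $G_{t+1}=H_{t+1}$. So on this event (\ref{eq}) gives
$H_t(Y_t)\ge\ell_{t+1}(Y_t)$. By Lemma \ref{key}, $g_{t+1}$ is touched from below at
$\varphi_{t+1}(Y_t)$ by a function with positive second derivative there. It is therefore not
affine on any open interval around that point, and $J_{t+1}$ is a singleton. Hence
$Y_{t+1}=Y_t>m_t\ge m_{t+1}$, and we iterate.

Consequently the events $S_t$ decrease, and $Y_t=X$ outside $S_t$. If $t$ is inactive, then
$S_t=S_{t-1}$, by Step 1 and (\ref{Y}). On $S_{t-1}$, the non-negative variable
$(G_t-\ell_t)(Y_t)$ has conditional mean $(G_t-\ell_t)(m_{t-1})=0$. Therefore
\begin{equation}\label{touch}
\ell_t(Y_t)=G_t(Y_t)\quad\mbox{on } S_{t-1}.
\end{equation}

\emph{Step 3: the cutoffs.} Put $c_t=x_+$ if $q_t=1$, and $c_t=x_-$ if $q_t=\alpha$. Otherwise
there are consecutive active dates $s\le t<k$. By Lemmas \ref{order} and \ref{tan}(a), there is
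$c_t\in[b_k,a_s]$ such that
\begin{equation}\label{cut}
\ell_s<\ell_k\ \mbox{ on } (m_s,c_t),\qquad \ell_s>\ell_k\ \mbox{ on } (c_t,x_+].
\end{equation}
The sequence $(c_t)$ is non-increasing.

Outside $S_t$, let $s\le t$ be the first date with $Y_s>m_s$. This date is active, and
$X=Y_s>m_s$. By (\ref{touch}), (\ref{eq}) and Step 2, $\ell_s(X)=G_N(X)=H_N(X)$. Hence
$X\ge c_s\ge c_t$, by (\ref{cut}) or, if $s$ is the last active date, trivially.

We show by backward induction that $X\le c_t$ on $S_t$. If $q_t=\alpha$, then $Y_t=x_-$ on
$S_t$, which forces $X=x_-$. If $q_t=1$, there is nothing to prove. Otherwise take $s\le t<k$ as
above. On $S_t=S_{k-1}$, equality (\ref{touch}) gives $\ell_k(Y_k)\ge\ell_s(Y_k)$, and so
$Y_k\le c_t$. On $S_t\setminus S_k$ we have $X=Y_k$, and on $S_k$ we have $X\le c_k\le c_t$.

\emph{Step 4: uniqueness of $q$.} Let $\tilde q$ be another optimal descending policy. Under
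$\tilde q$ the essential infimum of $Y_t$ is $\tilde m_t$, so $\tilde m_t\ge m_t$ by Step 1. By
symmetry, $\tilde m_t=m_t$ for all $t$. By Lemma \ref{basic}, the two policies have the same
active dates. Suppose that $\tilde q_t=q_t$. If $t$ is inactive, then $\tilde q_{t-1}=q_{t-1}$.
If $t$ is active and, say, $\tilde q_{t-1}\ge q_{t-1}$, then (\ref{m}) gives
\[
\int_{q_{t-1}}^{\tilde q_{t-1}}\big[\varphi_t(Q(z))-\varphi_t(m_{t-1})\big]\,dz=0 .
\]
The integrand is positive, since $Q(z)\ge b_t>m_{t-1}$ for $z>q_{t-1}$. So again
$\tilde q_{t-1}=q_{t-1}$. Backward induction from $\tilde q_N=q_N$ completes the proof. $\Box$

\subsection{Appendix E}

\noindent{\bf Proof of Theorem \ref{shape} }
Use Appendix A for two successive dates, so that $h=W(u,\cdot)$, $\gamma=\beta$ and
$\kappa=(1-\beta)u^p$. By (\ref{sign}), $A_{t+1}(x)-A_t(x)$ has the sign of $\chi(w_{t+1}(x))$,
where $\chi:=\rho K-(1-p)\kappa$. We know that $\chi(w)\ge0$ implies $\chi>0$ on $(w,\infty)$.
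By (\ref{K}),
\[
\chi(u)=\kappa\,[\rho u-(1-p)].
\]
Note also that $w_t(u)=u$. For $x\ne u$, the number $w_t(x)$ lies strictly between $u$ and
$w_{t+1}(x)$.

(a), (b) In case (a) we obtain $A_1\le\dots\le A_N$ on $I$, and in case (b) the reverse
inequalities. Apply (\ref{AR}), Corollary \ref{extreme} and the uniqueness in
Theorem \ref{uniq}.

For the remaining parts, let $f(w)=-e^{rw}$ and $F=f\circ h\circ f^{-1}$. Then
$\varphi_t=F\circ\varphi_{t+1}$, and $F''(f(w))$ has the sign of $\chi(w)$. For $0<y\le z$ put
\[
B(y,z):=F(f(z))-F(f(y))-F'(f(y))\,(f(z)-f(y)).
\]
For $m<x$,
\begin{equation}\label{DB}
D_t(m,x)-D_{t+1}(m,x)\quad\mbox{has the sign of}\quad B(w_{t+1}(m),w_{t+1}(x)).
\end{equation}
We claim that, for two distinct pairs $y<z$ and $y'<z'$ with $y\le y'$ and $z\le z'$,
\begin{equation}\label{up}
B(y,z)\ge0\quad\Longrightarrow\quad B(y',z')>0 .
\end{equation}
Apply Lemma \ref{tan}(a) to $f\circ h$ and the affine transformation of $f$ tangent to it at
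$y$. This gives $B(y,z')\ge0$, strictly if $z'>z$. Next, the derivative of $B(\cdot,z')$ on
$(0,z')$ has the sign of $-\chi$. So this function first increases strictly and then decreases
strictly, where either phase may be absent. Since $B(z',z')=0$, it is positive on $(y,z')$. This
proves (\ref{up}).

(c) Suppose that a date $t$ with $1<t<N$ is active. By Lemma \ref{order}(b),
$\ell_t(b_t)\ge\ell_{t+1}(b_t)$, that is, $B(w_{t+1}(m_t),w_{t+1}(b_t))\ge0$. For a loss we have
$w_t\ge w_{t+1}$ on $I$, and $m_t<m_{t-1}<b_t$ by Lemma \ref{basic}. So (\ref{up}) gives
$B(w_t(m_{t-1}),w_t(b_t))>0$. By (\ref{DB}), this contradicts (T1) for the neighbours $t-1$
and $t$.

(d) Suppose that $s<k$ are consecutive active dates with $k\ge s+2$. As $Q$ is continuous,
$a_s=b_k=:c$, and $m:=m_s<c$. Condition (T2) gives $D_s(m,c)\ge D_{s+1}(m,c)$. For a gain we
have $w_k(m)\ge w_{s+1}(m)$ and $w_k(c)>w_{s+1}(c)$. Hence $D_{k-1}(m,c)>D_k(m,c)$, by
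(\ref{DB}) and (\ref{up}). Since $m_{k-1}=m$, this contradicts (T1).

(e) We have $\chi(u)<0$. By (\ref{K}), $K(w)>\kappa w$ for $w>u$, and so
$\chi((1-p)/\rho)>0$. Thus $\chi$ has a unique zero $\hat w$, and $u<\hat w<(1-p)/\rho$. As
$x\to\infty$, $w_2(x)$ tends to infinity if $p>0$ or $N=2$. Otherwise it tends to
$u(1-\beta^{N-2})^{1/p}$, which exceeds $(1-p)/\rho$ when $\beta$ is close to one. Under our
assumptions there are therefore points $x_1>\dots>x_{N-1}>u$ with $w_{t+1}(x_t)=\hat w$.

For small $\delta>0$, the function $D_t-D_{t+1}$ is negative at $(x_t-\delta,x_t)$ and positive
at $(x_t,x_t+\delta)$. On the segment between these two pairs there is a pair $(m_t,c_t)$ with
\begin{equation}\label{indiff}
D_t(m_t,c_t)=D_{t+1}(m_t,c_t),\qquad 1\le t<N.
\end{equation}
Take $\delta$ small, put $c_N=m_N=u$, and choose $c_0>m_0>c_1$. Then
\[
c_0>m_0>c_1>m_1>\dots>c_{N-1}>m_{N-1}>c_N .
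\]
We construct finite measures $\nu_N,\dots,\nu_1$ in this order, each $\nu_t$ having a positive
density on $(c_t,c_{t-1})$ and no mass elsewhere, so that
\[
\int\big[\varphi_t-\varphi_t(m_{t-1})\big]\,d\nu_t
=\big[\varphi_t(m_{t-1})-\varphi_t(m_t)\big]\sum_{j>t}\nu_j(\mathbb{R}).
\]
This is possible because the integrand takes both signs on $(c_t,c_{t-1})$. Let $\mu$ be the
normalised sum of these measures, and let $q_t=\mu([u,c_t])$. The last display is (\ref{m}), so
the $m_t$ are the values of silence of $q$. All dates are active, and $a_t=b_{t+1}=c_t$. By
(\ref{indiff}), conditions (T1)--(T2) hold with equality, and $q$ is optimal by
Theorem \ref{main}(b). $\Box$

\end{document}
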